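\documentclass[preprint,3p,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{An Elementary Consistency Proof for Generative Credit Risk Estimation in Supply Chain Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a loan is repaid out of sales, its credit risk can be estimated by simulating sales from a fitted generative model. Zhang, Hong and Yan (2025) showed that the estimates produced by quantile-regression-based generative metamodeling (QRGMM) are consistent, uniformly in the loan level. Their proof quotes a convergence theorem for QRGMM, which rests in turn on the uniform Bahadur representation of the quantile regression process. We give a short proof that uses neither result. One inequality for the pinball loss and one variance calculation show that each fitted quantile is consistent, and a coupling then bounds the error at all loan levels at once. The argument needs no assumption on conditional densities and gives convergence in mean.
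\end{abstract}

\end{frontmatter}

\section{Introduction}

In inventory-backed lending to e-commerce sellers, the lender is repaid from future sales. The default probability and the expected loss therefore depend on the whole conditional distribution of sales, and they must be known at every loan level under consideration. \citet{zhang2025} estimate these risk curves with the QRGMM generator of \citet{hong2023}, which interpolates linear quantile regressions \citep{koenker1978} fitted on a grid of levels. Their main result, Theorem~1 of that paper, states that the estimated curves converge uniformly to the true ones.

The existing proof has three layers. The first is the uniform Bahadur representation of the quantile regression process, together with its Brownian bridge limit \citep[Section~4.3]{koenker2005}. From this, \citet{hong2023} derive uniform convergence of the generator's distribution function, using a partition into middle and tail regions and the Portmanteau theorem. Finally, \citet{zhang2025} quote that result as their Lemma~1 and integrate by parts. We know of no other proof of the theorem.

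Two observations shorten this route. The first is that uniformity in the quantile level is unnecessary. The generator draws its level independently of the data, so consistency near each fixed level is enough. One could seek such a result by the convexity method \citep{pollard1991,hjort1993,knight1998}, which approximates the objective at each parameter value and then makes the approximation uniform in the parameter. The second observation is that this step is unnecessary too. The objective has an explicit lower bound, valid at all parameter values, whose only random ingredients are one matrix and one vector. Both are sums of independent terms.

The argument borrows several ideas. Splitting the observations into two groups and applying the triangle inequality is familiar in robust $\ell_1$ regression; see \citet[Section~5]{pensia2020}. Comparing a score vector with the Gram matrix of the low-noise observations underlies the analyses of Huber regression by \citet{tsakonas2014} and \citet{dorsi2021}. Writing true and generated outcomes as functions of a uniform variable is the viewpoint of \citet{chernozhukov2010} and \citet{hong2023}. Our last step is a coupling version of P\'olya's theorem \citep[Lemma~2.11]{vaart1998}. The one device we have not seen elsewhere is the choice of the low-noise group: each observation gets a window of quantile levels whose width is proportional to the norm of its covariate vector.

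This paper makes two contributions.
\begin{itemize}
	\item It proves the theorem of \citet{zhang2025} directly from the definition of the estimator. The only probabilistic limit tools are Chebyshev's inequality and bounded convergence.
	\item It shows that all density conditions can be removed from that theorem.
\end{itemize}

Section~\ref{sec:model} recalls the risk measures and the generator. Section~\ref{sec:theory} contains the complete proof, and Section~\ref{sec:conclusion} concludes.

\section{Functional Risk Formulation and the Generative Model}\label{sec:model}

This section fixes the setting, in the notation of \citet{zhang2025}.

\subsection{Risk Measures}

For a covariate vector $\bx\in\mathcal X\subset\mathbb R^p$, let $Y(\bx)\ge0$ be the sales volume and $F_Y(\cdot\,|\,\bx)$ its distribution function. Given a loss function $g_l$ and a threshold $a(l)$, the risk at loan level $l\in[0,\bar l]$ is
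\[
r_3(l)=\E\big[g_l(Y(\bx))\,\I\{Y(\bx)<a(l)\}\big].
\]
With unit revenue $r$ and $a(l)=l/r$, the choices $g_l(y)=1$ and $g_l(y)=l-ry$ give the default probability and the expected loss.

\subsection{The QRGMM Estimator}

The data are $\cD=\{(\bx_i,y_i)\}_{i=1}^n$, where the $\bx_i\in\mathcal X$ are fixed and the $y_i$ are independent, with $y_i$ distributed as $Y(\bx_i)$. For $\tau\in(0,1)$, let $\hat\bbeta(\tau)$ be any measurably chosen minimizer of $\sum_{i}\rho_\tau(y_i-\bbeta^\intercal\bx_i)$ over $\bbeta\in\mathbb R^p$. Here $\rho_\tau(z)=(\tau-\I\{z\le0\})z$ is the pinball loss, or equivalently
\begin{equation}\label{eq:pinball}
	2\rho_\tau(z)=|z|+(2\tau-1)z.
\end{equation}

Fix $\bx\in\mathcal X$ and put $\tau_j=j/m$ for $j=1,\ldots,m-1$. Let $\hat Q$ be the continuous function on $(0,1)$ that equals $\hat\bbeta(\tau_j)^\intercal\bx$ at $\tau_j$, is linear between consecutive grid points, and is constant below $\tau_1$ and above $\tau_{m-1}$. It need not be monotone. The generator outputs $\hat Y(\bx)=\hat Q(U)$, where $U$ is uniform on $(0,1)$ and independent of $\cD$. The estimated risk is
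\[
\hat r_3(l)=\E\big[g_l(\hat Y(\bx))\,\I\{\hat Y(\bx)<a(l)\}\,\big|\,\cD\big].
\]

\section{Asymptotic Analysis of the Risk Estimators}\label{sec:theory}

We first state the assumptions and the mode of convergence. We then treat a single quantile regression, and after that the risk measures.

\paragraph*{\textbf{Model Assumptions}}
Each assumption below follows from the one with the same number in \citet{zhang2025}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

\begin{assumption}\label{ass:1}
	$F_Y^{-1}(\tau\,|\,\bx)=\bbeta(\tau)^\intercal\bx$ for all $\tau\in(0,1)$ and $\bx\in\mathcal X$, where $\bbeta(\cdot)$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:2}
	$F_Y(\cdot\,|\,\bx)$ is continuous for every $\bx\in\mathcal X$.
\end{assumption}

\begin{assumption}\label{ass:3}
	\hfill
	\begin{enumerate}[label=(3.\alph*), left=0pt]
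		\item $n^{-1}\sum_{i=1}^n\bx_i\bx_i^\intercal$ converges to a positive definite matrix $D_0$.
		\item $\max_{i\le n}\|\bx_i\|=o(\sqrt n)$.
	\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:4}
	There are constants $K$ and $M$ such that, for all $l\in[0,\bar l]$,
	\begin{enumerate}[label=(4.\alph*), left=0pt]
		\item $0\le a(l)\le a(\bar l)<\infty$;
		\item $|g_l|\le M$, and $g_l$ is $K$-Lipschitz on $[0,a(\bar l)]$.
	\end{enumerate}
\end{assumption}

The original assumptions also require conditional densities with a common support, upper and lower bounds on these densities, a uniform limit for the density-weighted Gram matrices, and a monotone threshold vanishing at zero. None of this is used here.

A fitted quantile can be negative. On $(-\infty,0)$ we allow $g_l$ to be any Borel function bounded by $M$. The proof of \citet{zhang2025} integrates only over $[0,a(l)]$, which corresponds to taking $g_l=0$ there. Boundedness on the negative axis cannot simply be dropped, as the example in \ref{app:negative} shows.

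\paragraph*{\textbf{Mode of Convergence}}
The original statement does not specify whether the expectation defining $\hat r_3(l)$ also averages over the data. We prove convergence in mean, which covers both readings. It implies that $\sup_l|\hat r_3(l)-r_3(l)|\to0$ in probability, and also that the deterministic quantity $\sup_l|\E[\hat r_3(l)]-r_3(l)|$ tends to zero. Should the supremum over $l$ fail to be measurable, expectation and probability are understood as outer ones; the proof supplies a measurable upper bound. Joint limits are taken along arbitrary deterministic sequences, so no relation between $n$ and $m$ is imposed.

\subsection{Consistency of the Quantile Regression Coefficients}

The grid moves with $m$, so we let the quantile level move as well.

\begin{lemma}\label{lem:beta}
	Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $u\in(0,1)$, we have $\hat\bbeta(\tau)\to\bbeta(u)$ in probability as $n\to\infty$ and $\tau\to u$.
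\end{lemma}

\begin{proof}
	The variables $U_i=F_Y(y_i\,|\,\bx_i)$ are independent and uniform on $(0,1)$, and $y_i=\bbeta(U_i)^\intercal\bx_i$ almost surely. In particular $\bx_i\neq0$, because $y_i$ has no atom. Put
	\[
	h=\Big(\max_{i\le n}\frac{\|\bx_i\|}{\sqrt n}\Big)^{1/2},\qquad
	h_i=\frac{\|\bx_i\|}{h\sqrt n}\le h,\qquad
	\omega=\sup_{|t-\tau|\le h}\|\bbeta(t)-\bbeta(\tau)\|.
	\]
	Since $h\to0$, we may assume that $[\tau-h,\tau+h]\subset(0,1)$, and $\omega\to0$ by the continuity of $\bbeta$ at $u$. Let
	\[
	b_i=\I\{|U_i-\tau|<h_i\},\qquad s_i=(1-b_i)\sgn(U_i-\tau),
	\]
	so that $\E[b_i]=2h_i$ and $\E[s_i]=(1-\tau-h_i)-(\tau-h_i)=1-2\tau$. Define
	\[
	G=\frac h{\sqrt n}\sum_{i=1}^n b_i\,\frac{\bx_i\bx_i^\intercal}{\|\bx_i\|},\qquad
	W=\frac h{\sqrt n}\sum_{i=1}^n(s_i+2\tau-1)\,\bx_i.
	\]
	Then $\E[G]=\frac2n\sum_i\bx_i\bx_i^\intercal$ and $\E[W]=0$. Each sum has independent terms, and $b_i$ and $s_i$ have variance at most one. Hence $\E\|G-\E[G]\|^2$ and $\E\|W\|^2$ are both at most $h^2n^{-1}\sum_i\|\bx_i\|^2=O(h^2)$. By Chebyshev's inequality,
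	\begin{equation}\label{eq:limits}
		G\to2D_0\quad\text{and}\quad W\to0\quad\text{in probability}.
	\end{equation}

	Now let $e_i=y_i-\bbeta(\tau)^\intercal\bx_i=(\bbeta(U_i)-\bbeta(\tau))^\intercal\bx_i$ and $z\in\mathbb R$. If $b_i=0$, then $|e_i|=s_ie_i$ because quantile functions are nondecreasing, and so $|e_i-z|-|e_i|\ge-s_iz$. If $b_i=1$, then $|e_i|\le\omega\|\bx_i\|$, and so $|e_i-z|-|e_i|\ge|z|-2\omega\|\bx_i\|$. In both cases, \eqref{eq:pinball} gives
	\begin{equation}\label{eq:key}
		2\rho_\tau(e_i-z)-2\rho_\tau(e_i)\ \ge\ b_i\big(|z|-2\omega\|\bx_i\|\big)-(s_i+2\tau-1)z.
	\end{equation}

	Let $\bv=\hat\bbeta(\tau)-\bbeta(\tau)$, and suppose that $\bv\ne0$. Take $z=\bv^\intercal\bx_i$ in \eqref{eq:key}, and note that $|z|\ge z^2/(\|\bv\|\,\|\bx_i\|)$ by the Cauchy--Schwarz inequality. Sum over $i$ and multiply by $h/\sqrt n$. The left side is at most zero because $\hat\bbeta(\tau)$ is a minimizer, so
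	\[
	0\ \ge\ \frac{\bv^\intercal G\bv}{\|\bv\|}-2\omega\tr G-\bv^\intercal W.
	\]
	Writing $\lambda_{\min}$ for the smallest eigenvalue, we obtain
	\[
	\big(\lambda_{\min}(G)-\|W\|\big)\,\|\bv\|\ \le\ 2\omega\tr G,
	\]
	which also holds when $\bv=0$. By \eqref{eq:limits}, the factor in parentheses tends to $2\lambda_{\min}(D_0)>0$ and the right side tends to zero, both in probability. Thus $\bv\to0$ in probability. Since $\bbeta(\tau)\to\bbeta(u)$, the lemma follows.
\end{proof}

The widths $h_i$ are chosen to cancel the factor $1/\|\bx_i\|$ that comes from the Cauchy--Schwarz inequality. This makes $\E[G]$ exactly twice the Gram matrix of Assumption~\ref{ass:3}, so unbounded covariates need no separate treatment.

\subsection{Uniform Convergence of the Estimated Risk Measures}

We now compare the generated and the true sales by driving both with the same uniform variable.

\begin{theorem}\label{thm:main}
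	Under Assumptions~\ref{ass:1}--\ref{ass:4}, for every $\bx\in\mathcal X$,
	\[
	\E\Big[\sup_{l\in[0,\bar l]}\big|\hat r_3(l)-r_3(l)\big|\Big]\to0\qquad\text{as } n,m\to\infty.
	\]
\end{theorem}

\begin{proof}
	Write $\hat Y=\hat Q(U)$ and $Y=\bbeta(U)^\intercal\bx$. Then $Y$ is distributed as $Y(\bx)$ and is independent of $\cD$. For fixed $u\in(0,1)$, the value $\hat Q(u)$ is a convex combination of at most two values $\hat\bbeta(\tau_j)^\intercal\bx$ with $|\tau_j-u|\le1/m$. By Lemma~\ref{lem:beta}, it tends to $\bbeta(u)^\intercal\bx$ in probability. For each $\varepsilon>0$, bounded convergence therefore gives
	\begin{equation}\label{eq:coupling}
		\Pr\{|\hat Y-Y|>\varepsilon\}=\int_0^1\Pr\big\{|\hat Q(u)-\bbeta(u)^\intercal\bx|>\varepsilon\big\}\,du\to0.
	\end{equation}

	Let $\varphi_l(y)=g_l(y)\,\I\{y<a(l)\}$, so that $\hat r_3(l)-r_3(l)=\E[\varphi_l(\hat Y)-\varphi_l(Y)\,|\,\cD]$. Suppose that $|\hat Y-Y|\le\varepsilon$ and that $Y$ is farther than $\varepsilon$ from both $0$ and $a(l)$. Then $Y$ and $\hat Y$ both lie in $(0,a(l))$ or both exceed $a(l)$, and hence $|\varphi_l(\hat Y)-\varphi_l(Y)|\le K\varepsilon$. In all other cases this difference is at most $2M$. Consequently,
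	\[
	\sup_{l\in[0,\bar l]}|\hat r_3(l)-r_3(l)|
	\ \le\ K\varepsilon+2M\Pr\{|\hat Y-Y|>\varepsilon\,|\,\cD\}+4M\sup_{y\in\mathbb R}\Pr\{|Y-y|\le\varepsilon\}.
	\]
	Take expectations and let $n,m\to\infty$. The middle term vanishes by \eqref{eq:coupling}. The other two terms tend to zero with $\varepsilon$, because a continuous distribution function is uniformly continuous.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{zhang2025}. Extreme quantile levels and quantile crossing cause no difficulty, since the integrand in \eqref{eq:coupling} is bounded by one and $\hat Q$ is never inverted.

\begin{remark}
	The result of \citet{hong2023} on which the original proof relies is now a by-product. Convergence in distribution follows from \eqref{eq:coupling}. Uniform convergence of the distribution function follows by repeating the second half of the proof with the functions $\I\{y\le c\}$, $c\in\mathbb R$, in place of $\varphi_l$. For random covariates that satisfy Assumption~\ref{ass:3} almost surely, one conditions on the covariates and applies bounded convergence once more to obtain \eqref{eq:coupling}.
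\end{remark}

\section{Conclusion}\label{sec:conclusion}

Uniform consistency of the QRGMM risk estimators follows from inequality \eqref{eq:key}, a variance calculation and a coupling. It requires neither conditional densities nor limit theory for the quantile regression process. Like the original theorem, our result concerns the linear model in fixed dimension. A corresponding guarantee for the neural-network extension of \citet{zhang2025} would need further ideas.

\appendix

\section{Effect of Negative Generated Values}\label{app:negative}

This example plays no part in the proof. It shows that, even under all the original assumptions on the data, consistency can fail if $g_l$ is unbounded on the negative axis.

Let $\mathcal X=\{(1,k)^\intercal:k=0,1,2\}$, and let $\Pr\{Y(\bx)>y\}=(1+y)^{-1/2}$ for $y\ge0$ and every $\bx$. Let the design alternate between $(1,0)^\intercal$ and $(1,1)^\intercal$. Then $\bbeta(\tau)=((1-\tau)^{-2}-1,\,0)^\intercal$ and the density at the $\tau$-quantile is $(1-\tau)^3/2$, so the original Assumptions~1--3 hold. Take $\bx=(1,2)^\intercal$, $a(l)=l$, and $g_l(y)=l-y$ on all of $\mathbb R$. Let $m=n$ be even.

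At level $1-1/n$, the regression passes through the maxima $A_0$ and $A_1$ of the two groups of $n/2$ responses. The generator thus outputs $2A_1-A_0$ whenever $U\ge1-1/n$, and $\hat r_3(l)\ge(A_0-2A_1)^+/n$. The two maxima are independent, and $\Pr\{A_k\le n^2z\}\to\exp(-1/(2\sqrt z))$ for $z>0$. Hence the event $\{A_1\le n^2,\ A_0>3n^2\}$ has a positive limiting probability. On this event $\hat r_3(l)\ge n$, whereas $r_3(l)\le\bar l$. Convergence therefore fails both in probability and after averaging over the data. If negative outputs are replaced by zero, Theorem~\ref{thm:main} applies and consistency is restored.

\end{document}
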